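\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{The exact rate of convergence to Poisson in relative entropy:
independent Brownian motions and symmetric $\alpha$-stable processes
with a hyperuniform start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent isotropic $\alpha$-stable processes, $0<\alpha\le2$, with
transition density $p_t$, are started from a randomly shifted lattice in
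$\R^d$, or from any stationary hyperuniform point process. We prove that
the relative entropy per unit volume of the configuration at time $t$,
with respect to the Poisson process, is asymptotic to
$\frac12(\zeta(1+d/\alpha)-1)\,p_{2t}(0)$. The constant depends neither on
the initial process nor on its intensity. We also find the limiting
relative entropy and total variation distance in windows of size
$t^{1/\alpha}$. On the line, the latter is the distance between Brownian
motion and a Gaussian process introduced by Hambly and Jones. The entropy
formula is extended to initial processes with finite variance and finite
range of dependence, where a polylogarithm replaces the zeta function.
\end{abstract}

\section*{Introduction}

Let $\xi$ be a stationary point process on $\R^d$ of intensity $\lambda$.
Write $\mathcal L(\xi|_W)$ for the law of its restriction to a window $W$,
and $\Po(\lambda)$ for the law of the Poisson process of intensity
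$\lambda$ in that window. The \textit{specific relative entropy} of $\xi$ is
\[
h(\xi):=\lim_{W\uparrow\R^d}\frac{H(\mathcal L(\xi|_W)\,|\,\Po(\lambda))}{|W|},
\qquad H(P|Q):=\int\log\frac{\ud P}{\ud Q}\,\ud P .
\]
The limit is along cubes, and by superadditivity it is also the supremum
over cubes (see e.g.\ \cite{EHJM}). Our question is how quickly $h$ decays
when the points start from a very regular configuration and then move
independently.

That independent motions lead to a Poisson process goes back to Dobrushin
and Stone, see \cite{Stone}. For Brownian particles, Erbar, Huesmann,
Jalowy and M\"uller \cite{EHJM} identified the evolution as a gradient flow
of $h$ and strengthened weak convergence to convergence in entropy. Their
inequality gives $h=O(1/t)$, provided that the initial law is at finite
transport distance from the Poisson law. The lattice example they give is in
dimension $d\ge3$.

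Our starting point is the work of Hambly and Jones \cite{HJ}. They start
symmetric $\alpha$-stable processes, with characteristic function
$e^{-ct|k|^\alpha}$ and density $p_t$, from a uniformly shifted copy of
$a\mathbb Z$. The number variance of this system saturates exactly when
$\alpha>1$. They use it to estimate the total variation distance between
the \textit{number} of particles in an interval and a Poisson variable, and
they show that on the scale $t^{1/\alpha}$ the counting function fluctuates
like a Gaussian process $G^{\alpha,c,a}$. It is natural to put these two
results together. How far is the whole \textit{configuration} from a
Poisson process, and does $G^{\alpha,c,a}$ account for all of the
difference? We show that it does. Moreover, in any dimension and for any
initial process that is \textit{hyperuniform} \cite{TS}, meaning that the
number variance of a large ball is of smaller order than its volume, the
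configuration at time $t$ satisfies
\[
h\sim\frac1{2(2\pi)^d}\int\big(S_t(k)-1-\log S_t(k)\big)\,\ud k
=\frac{\zeta(1+d/\alpha)-1}{2}\,p_{2t}(0),
\]
where $S_t(k)=1-e^{-2ct|k|^\alpha}$. No mixing assumption, and no moment
beyond the second, is required.

The integral above is familiar in the theory of liquids as an approximation
to the entropy in terms of the structure factor, see \cite{LH,AD}. In our
setting it is an asymptotic lower bound by the central limit theorem. The
difficulty is the upper bound. The density of the unlabelled configuration
is a permanent, and it has to be controlled uniformly in the volume.
Limit theorems for linear statistics, such as those of
\cite{HJ,Mastrilli}, do not give this control. For finite systems of
independent unlabelled particles, Han and Niles-Weed \cite{HNW} and Liang
and Han \cite{LiHan} bound the $\chi^2$ divergence from an i.i.d.\ sample by
determinants. These are the closest results to ours that we know of, but
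they do not identify the relative entropy.

We avoid permanents by adding Poisson points and integrating along this
interpolation. For integer-valued variables this idea is due to
Kontoyiannis, Harremo\"es and Johnson \cite[Proposition 4]{KHJ}. The main
new ingredient is a variance inequality, Lemma \ref{lem:var}, which bounds
the resulting information with the sharp constant in every window. Its
proof uses orthogonal projections, in the spirit of \cite{JB}.

In the first section we rescale the system and obtain the lower bound. The
second contains the main theorems and their Brownian and stable cases. The
upper bound on which they rest is proved in the third. The last section
treats initial configurations whose number variance grows like the volume.

\section{The independent particle systems}

\subsection{Initial configurations and rescaling}

The following assumptions are in force throughout. The initial
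configuration $\omega$ is a stationary point process on $\R^d$ of intensity
$\lambda\in(0,\infty)$ such that, with $B_R$ the ball of radius $R$,
\begin{equation}\label{eq:A1}
\E\,\omega(B_1)^2<\infty,\qquad \Var\omega(B_R)=O(R^d)\quad\text{as }R\to\infty .
\end{equation}
It is hyperuniform if $\Var\omega(B_R)=o(R^d)$. Shifted lattices and the
sine and Ginibre processes are examples. The displacements have a
probability density $p$ such that, for some $M,C<\infty$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:A2}
p\le M,\qquad |\hat p(k)|^2\le C(1+|k|)^{-d-\delta},
\end{equation}
where $\hat f(k)=\int e^{-ik\cdot x}f(x)\,\ud x$. Let $\xi_\ell$ be
obtained by moving each point of $\omega$ by $\ell\ge1$ times an
independent sample from $p$. Constants $C$ depend only on $p$ and the law
of $\omega$. The norm and inner product of $L^2(\R^d)$ are written
$\|\cdot\|$ and $\ip\cdot\cdot$.

We shrink space by the factor $\ell$ and use the new intensity
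$n:=\lambda\ell^d$ as the parameter. The initial configuration becomes
$\omega_n$, and sums over $u$ run over its points, with multiplicity. Given
$\omega_n$, the particles have independent positions $X_u$ with densities
$p_u:=p(\cdot-u)$. (Subscripts $u,v$ on $p$ always denote translates.) Put
\[
\xi:=\sum_u\delta_{X_u},\qquad \rho:=\sum_up_u,\qquad
H_n(W):=H(\mathcal L(\xi|_W)\,|\,\Po(n)).
\]
A window $W$ is always a bounded Borel set of positive measure. Note that
\begin{equation}\label{eq:sup}
\ell^dh(\xi_\ell)=\lim_{W\uparrow\R^d}\frac{H_n(W)}{|W|}
=\sup_{W\text{ cube}}\frac{H_n(W)}{|W|}.
\end{equation}

Define operators on $L^2(\R^d)$ by $T\psi(v):=\ip{p_v}\psi$, $K:=T^*T$ and
$S:=1-K$. Then $K$ is convolution with the bounded continuous density $q$
for which $\hat q=|\hat p|^2$. We write $q_x:=q(\cdot-x)$. As $q(0)>0$,
\begin{equation}\label{eq:gap}
1-|\hat p(k)|^2=\int(1-\cos k\cdot x)\,q(x)\,\ud x\ \ge\ C^{-1}\min(|k|^2,1).
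\end{equation}
The empirical version of $S$ is
\[
S_n\psi:=\frac1n\sum_u\big(\psi-\ip{p_u}\psi\big)p_u,\qquad
\ip\varphi{S_n\psi}=\frac1n\sum_u\operatorname{Cov}\big(\varphi(X_u),\psi(X_u)\,|\,\omega_n\big).
\]

\begin{lem}\label{lem:lln}
There are bounded numbers $\epsilon_n$, tending to zero if $\omega$ is
hyperuniform, such that for all $x\in\R^d$ and $\psi\in L^2(\R^d)$,
\[
\Var\frac{\rho(x)}n\le\frac{\epsilon_n}n,\quad
\E\Big\|\frac1n\sum_up_u(x)p_u-q_x\Big\|^2\le\frac{\epsilon_n}n,\quad
\E\|(S_n-S)\psi\|^2\le\frac{\epsilon_n}n\|\psi\|^2 .
\]
\end{lem}
\begin{proof}
Let $\Sigma$ be the spectral measure of $\omega$ (see \cite{LR}),
normalized so that $\Var\omega(f)=\int|\hat f|^2\,\ud\Sigma$ for bounded $f$
of compact support. By mollification, truncation and Fatou's lemma, the
inequality $\le$ holds for all $f\in L^1$. The bound
$\Var\omega(B_R)\le CR^d$ also holds for $R\le1$, since $B_2$ contains
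$C^{-1}R^{-d}$ disjoint balls of radius $R$. Taking $f=1_{B_{1/r}}$ gives
$\Sigma(B_r)\le Cr^{2d}\Var\omega(B_{1/r})$.

Consequently the spectral measure $\Sigma_n$ of $\omega_n/n$ satisfies
$n\Sigma_n(B_r)=\lambda^{-1}\ell^d\Sigma(B_{r/\ell})\le Cr^d$. In the
hyperuniform case this tends to zero for each $r$. Hence
\[
\epsilon_n:=C_0\,n\int(1+|k|)^{-d-\delta}\,\Sigma_n(\ud k),
\]
with $C_0$ a large constant, behaves as stated, and the first inequality
follows from \eqref{eq:A2}.

For bounded $\chi\in L^2$, apply the variance bound to
$v\mapsto\chi(v)p(y-v)$ and integrate over $y$. Plancherel's theorem gives
\[
\E\Big\|\frac1n\sum_u\chi(u)p_u-p*\chi\Big\|^2
\le\iint|\hat p(k')|^2|\hat\chi(k+k')|^2\,\frac{\ud k'}{(2\pi)^d}\,\Sigma_n(\ud k).
\]
One of $k'$ and $k+k'$ has length at least $|k|/2$, so
\[
|\hat p(k')|^2|\hat p(k+k')|^2\le C(1+|k|)^{-d-\delta}\big(|\hat p(k')|^2+|\hat p(k+k')|^2\big).
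\]
The choice $\chi=p(x-\cdot)$ now gives the second inequality. The choice
$\chi=T\psi$, for which $|\hat\chi|=|\hat p||\hat\psi|$ and $p*\chi=K\psi$,
gives the third, because the remaining term $(\rho/n-1)\psi$ is controlled
by the first.
\end{proof}

\subsection{Gaussian fluctuations and a lower bound}

For a Borel set $V$, let $K_V$ and $S_V$ be the compressions of $K$ and $S$
to $L^2(V)$. For a window $W$, the operator $K_W$ has trace $|W|q(0)$. It
has an orthonormal basis of eigenfunctions $e_i$ with eigenvalues
$\mu_i=\mu_i(W)\in(0,1)$. Here $\mu_i<1$ by \eqref{eq:gap}, and $\mu_i>0$
because $\hat e_i$ is analytic and $\hat p\ne0$ near the origin. The $e_i$
are bounded since $q$ is.

Along growing cubes, dominated convergence gives
$|W|^{-1}\Tr K_W^j\to q^{*j}(0)$ for each $j\ge1$. Polynomial approximation
then yields the classical Szeg\H{o} limit
\begin{equation}\label{eq:szego}
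\frac1{|W|}\sum_if(\mu_i)\to\frac1{(2\pi)^d}\int f(|\hat p(k)|^2)\,\ud k
\end{equation}
whenever $f(x)/x$ extends continuously to $[0,1]$. We shall use the function
\[
\Psi(x):=H\big(N(0,1-x)\,|\,N(0,1)\big)=-\tfrac12\big(\log(1-x)+x\big),\qquad x<1 .
\]
For bounded $f$ of bounded support, set
$Y_n(f):=n^{-1/2}(\xi(f)-n\int f)$.

\begin{prop}\label{prop:lower}
Let $\omega$ be hyperuniform. The variables $Y_n(e_i)$ converge, in finite
dimensional distributions and with their second moments, to independent
$N(0,1-\mu_i)$ variables. Moreover
$\liminf_nH_n(W)\ge\sum_i\Psi(\mu_i)$.
\end{prop}
\begin{proof}
Write
\begin{equation}\label{eq:split}
Y_n(f)=Z_n(f)+n^{-1/2}\int f\,(\rho-n).
\end{equation}
Given $\omega_n$, the variable $Z_n(f)$ is a sum of independent centred
terms bounded by $2n^{-1/2}\sup|f|$. Its conditional variance
$\ip f{S_nf}$ has mean $\ip f{Sf}$, and converges to this mean in probability
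by Lemma \ref{lem:lln}. So its conditional law converges in probability to
$N(0,\ip f{Sf})$. The last term of \eqref{eq:split} has second moment
$O(\epsilon_n)$. Linearity in $f$ proves the first claim.

Under $\Po(n)$ the same statistics converge to independent standard normal
variables. Relative entropy decreases under maps and is jointly lower
semicontinuous, so $\liminf_nH_n(W)\ge\sum_{i\le j}\Psi(\mu_i)$ for every $j$.
\end{proof}

\section{The distance from the Poisson process}

\subsection{The specific entropy}

Define
\[
h_*(p):=\frac1{(2\pi)^d}\int\Psi(|\hat p(k)|^2)\,\ud k .
\]
This is positive, and it is finite by \eqref{eq:A2} and \eqref{eq:gap}. Our
upper bound concerns the entropy given the starting points,
\[
\bar H_n(W):=\E\,H\big(\mathcal L(\xi|_W\,|\,\omega_n)\,\big|\,\Po(\rho)\big).
\]

\begin{prop}\label{prop:upper}
Under \eqref{eq:A1} and \eqref{eq:A2},
\[
\limsup_{n\to\infty}\,\sup_W\frac{\bar H_n(W)}{|W|}\le h_*(p),
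\]
and $\limsup_n\bar H_n(W)\le\sum_i\Psi(\mu_i)$ for each fixed window $W$.
\end{prop}

The proof occupies Section \ref{sec:upper}. We first draw the consequences.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A1} and \eqref{eq:A2}. Then $h(\xi_\ell)=O(\ell^{-d})$ as
$\ell\to\infty$. If $\omega$ is hyperuniform, then
\[
\lim_{\ell\to\infty}\ell^d\,h(\xi_\ell)=h_*(p).
\]
\end{thm}
\begin{proof}
The logarithm of $\ud\Po(\rho)/\ud\Po(n)$ is the sum of $\log(\rho/n)$ over
the points, minus $\int_W(\rho-n)$. Since $\xi$ has conditional intensity
$\rho$, the chain rule gives
\begin{equation}\label{eq:chain}
H_n(W)=\bar H_n(W)+|W|\,\E\Big[\rho(0)\log\frac{\rho(0)}n\Big]-I(\omega_n;\xi|_W),
\end{equation}
where $I\ge0$ is the mutual information. The expectation is at most
$n^{-1}\Var\rho(0)\le\epsilon_n$. Thus \eqref{eq:sup} and Proposition
\ref{prop:upper} give
$\limsup\ell^dh(\xi_\ell)\le h_*(p)+\limsup\epsilon_n$.

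In the hyperuniform case, \eqref{eq:sup} and Proposition \ref{prop:lower}
give $\liminf\ell^dh(\xi_\ell)\ge|W|^{-1}\sum_i\Psi(r\mu_i)$ for every cube
$W$ and $r\in(0,1)$. Let $W\uparrow\R^d$, using \eqref{eq:szego}, and then
let $r\uparrow1$.
\end{proof}

\subsection{A Poisson approximation for the configuration}

We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{thm}\label{thm:window}
Let $\omega$ be hyperuniform and let $p$ satisfy \eqref{eq:A2}. For every
window $W$, as $\ell\to\infty$,
\begin{align*}
H\big(\mathcal L(\xi_\ell|_{\ell W})\,|\,\Po(\lambda)\big)
&\to-\tfrac12\log\det(1-K_W)-\tfrac12\Tr K_W,\\
d_{TV}\big(\mathcal L(\xi_\ell|_{\ell W}),\Po(\lambda)\big)
&\to d_{TV}\Big(\bigotimes_iN(0,1-\mu_i),\bigotimes_iN(0,1)\Big).
\end{align*}
\end{thm}
\begin{proof}
The first limit equals $\sum_i\Psi(\mu_i)<\infty$. It follows from
\eqref{eq:chain} and Propositions \ref{prop:lower} and \ref{prop:upper}.

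For the second, fix $j$ and let
\[
\phi_j(y):=\prod_{i\le j}(1-\mu_i)^{-1/2}\exp\Big(-\frac{\mu_iy_i^2}{2(1-\mu_i)}\Big)
\]
be the likelihood ratio of the first $j$ Gaussian coordinates. Let
$\nu_{n,j}$ be the probability law whose density with respect to $\Po(n)$
is proportional to $\phi_j(Y_n(e_1),\dots,Y_n(e_j))$. The function $\phi_j$
is bounded and continuous. Hence the normalizing constant tends to $1$, and
$d_{TV}(\nu_{n,j},\Po(n))$ tends to the distance between the two Gaussian
laws restricted to their first $j$ coordinates.

Since $\log\phi_j$ is quadratic, Proposition \ref{prop:lower} and the first
limit show that
\[
H(\mathcal L(\xi|_W)\,|\,\nu_{n,j})
=H_n(W)-\E\log\phi_j(Y_n(e_1),\dots,Y_n(e_j))+o(1)\to\sum_{i>j}\Psi(\mu_i).
\]
Apply Pinsker's inequality and the triangle inequality, and let $j\to\infty$.
\end{proof}

\subsection{Brownian and stable particles}

Let $p_t$ be the density on $\R^d$ with $\hat p_t(k)=e^{-ct|k|^\alpha}$,
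where $c>0$ and $\alpha\in(0,2]$. Let $\xi(t)$ be the configuration at time
$t$ of independent processes with this transition density, started from
$\omega$. It has the law of $\xi_\ell$ with $p=p_1$ and
$\ell=t^{1/\alpha}$, and \eqref{eq:A2} holds.

\begin{cor}\label{cor:zeta}
If $\omega$ is hyperuniform then, as $t\to\infty$,
\[
h(\xi(t))\sim\tfrac12\big(\zeta(1+d/\alpha)-1\big)\,p_{2t}(0).
\]
For standard Brownian motion in $\R^d$, and for the symmetric Cauchy
process on $\R$ with $c=1$, the right side is respectively
\[
\frac{\zeta(1+d/2)-1}{2(4\pi t)^{d/2}}\qquad\text{and}\qquad\frac{\pi^2-6}{24\pi t}.
\]
\end{cor}
\begin{proof}
Expand $\Psi(x)=\sum_{j\ge2}x^j/(2j)$ in Theorem \ref{thm:main}, and use
$(2\pi)^{-d}\int\hat p_1^{\,2j}=p_{2j}(0)=j^{-d/\alpha}p_2(0)$.
\end{proof}

\begin{rem}
For the lattice $a\mathbb Z$ and $\alpha>1$, the number variance in
\cite{HJ} saturates at
$\kappa_{sat}=\frac2{a\pi}(2ct)^{1/\alpha}\Gamma(1-1/\alpha)$. The entropy
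per particle, $a\,h$, is therefore asymptotically inversely proportional to
the saturation level:
\[
a\,h(\xi(t))\,\kappa_{sat}\to\frac{\zeta(1+1/\alpha)-1}{\alpha\pi\sin(\pi/\alpha)} .
\]
Unlike the number variance, the entropy constant has no transition at
$\alpha=1$.
\end{rem}

Now let $d=1$ and $\lambda=1/a$. In our notation, the centred Gaussian
process $G^{\alpha,c,a}$ of \cite{HJ} has covariance
$a^{-1}\ip{1_{[0,r]}}{S1_{[0,s]}}$. Let $\Theta(s)$ be the total variation
distance between the laws on $[0,s]$ of $a^{1/2}G^{\alpha,c,a}$ and of
standard Brownian motion.

\begin{cor}
Let $d=1$ and let $\omega$ be hyperuniform. For each $s>0$,
\[
d_{TV}\big(\mathcal L(\xi(t)|_{[0,st^{1/\alpha}]}),\Po(1/a)\big)\to\Theta(s)\in(0,1)
\quad\text{as }t\to\infty .
\]
In a window $[0,L_t]$, the distance tends to $0$ if and only if
$L_tt^{-1/\alpha}\to0$, and to $1$ if and only if $L_tt^{-1/\alpha}\to\infty$.
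\end{cor}
\begin{proof}
Take $W=[0,s]$. The two product laws of Theorem \ref{thm:window} are
distinct, and they are equivalent by Kakutani's theorem. The map
$(y_i)\mapsto\sum_iy_i\int_0^{\,\cdot}e_i$ carries them to the laws of
$a^{1/2}G^{\alpha,c,a}$ and of Brownian motion. Wiener integration inverts
this map almost surely, which proves the first claim.

As $s\to0$ we have $\sum_i\mu_i=sq(0)\to0$, so $\Theta(s)\to0$ by Pinsker's
inequality. The Hellinger affinity of the two laws is
\[
\prod_i\Big(1-\frac{\mu_i^2}{(2-\mu_i)^2}\Big)^{1/4}\le\exp\Big(-\frac1{16}\sum_i\mu_i^2\Big),
\]
so $\Theta(s)\to1$ as $s\to\infty$ by \eqref{eq:szego}. The rest follows
because the distance is monotone in the window.
\end{proof}

\section{The upper bound}\label{sec:upper}

We prove Proposition \ref{prop:upper} through a sequence of lemmas. In the
first two subsections we fix a window $W$ and condition on $\omega_n$, so
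that $\rho$ is a given locally integrable function.

\subsection{Adding Poisson points}

Let $\eta$ be the restriction to $W$ of $\xi+\Pi$, where $\Pi$ is an
independent Poisson process of constant intensity $b=\theta n$. Let $P=P_b$
be the law of $\eta$, and let $P^u$ be its law when particle $u$ is
deleted. For $b>0$ and $x\in W$ with $\rho(x)<\infty$, set
\begin{equation}\label{eq:palm}
w_u:=\frac{p_u(x)}{b+\rho(x)},\qquad
Q_x:=\frac b{b+\rho(x)}\,P+\sum_uw_uP^u .
\end{equation}
This is the reduced Palm distribution of $\eta$ at $x$. The next lemma is a
point process version of \cite[Proposition 4]{KHJ}.

\begin{lem}\label{lem:debruijn}
$\displaystyle H(P_0\,|\,\Po(\rho))=\int_0^\infty\!\!\int_WH(P\,|\,Q_x)\,\ud x\,\ud b$.
\end{lem}
\begin{proof}
Let $f_b$, $f_b^u$ and $\pi_b$ be the densities of $P_b$, $P^u$ and
$\Po(b+\rho)$ with respect to the measure
$\ud\gamma=\sum_j\frac1{j!}\ud x_1\cdots\ud x_j$ on finite configurations
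in $W$. Then
\[
\pi_b(\gamma)=e^{-\int_W(b+\rho)}\prod_{x\in\gamma}(b+\rho(x)),\qquad
f_b(\gamma)=e^{-b|W|}\sum_{\gamma'\subset\gamma}b^{|\gamma|-|\gamma'|}f_0(\gamma').
\]
Also $f_0(\gamma)\le\prod_{x\in\gamma}\rho(x)$. Hence $D_b:=f_b/\pi_b$ is
bounded by $e^{\int_W\rho}$, and
$\mathcal H(b):=\int\pi_bD_b\log D_b\,\ud\gamma$ is continuous on
$[0,\infty)$ by dominated convergence. Sorting according to the origin of
the point $x$ gives
\[
f_b(\gamma+\delta_x)=bf_b(\gamma)+\sum_up_u(x)f_b^u(\gamma).
\]
So $Q_x$ has density $f_b(\gamma+\delta_x)/(b+\rho(x))$.

For $b>0$ we have
$\partial_bf_b(\gamma)=\sum_{x\in\gamma}f_b(\gamma-\delta_x)-|W|f_b(\gamma)$,
and the sum is at most $|\gamma|f_b(\gamma)/b$. Together with the
boundedness of $D_b$, this justifies differentiating $\mathcal H$ under the
integral. Now $\int\partial_bf_b\,\ud\gamma=0$. Also
$\int f_b\,\partial_b\log\pi_b\,\ud\gamma=0$, because $\eta$ has intensity
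$b+\rho$. Therefore
\[
\mathcal H'(b)=\int\partial_bf_b\,\log D_b\,\ud\gamma
=\int_W\E\log\frac{D_b(\eta+\delta_x)}{D_b(\eta)}\,\ud x
=-\int_WH(P\,|\,Q_x)\,\ud x .
\]

It remains to see that $\mathcal H(b)\to0$ as $b\to\infty$. By the Mecke
formula, $\Pi+\delta_{X_u}$ has density $\Pi(p_u)/b$ with respect to $\Pi$,
and this density has variance at most $M/b$. Adding the particles one at a
time gives
\[
d_{TV}(P_b,\Po(b))\le\sum_u\min\Big(\int_Wp_u,\ \sqrt{M/b}\Big)\to0 .
\]
Also $d_{TV}(\Po(b+\rho),\Po(b))\to0$, since
$\int_W(\sqrt{b+\rho}-\sqrt b)^2\to0$. Thus
$\int|D_b-1|\pi_b\,\ud\gamma\to0$, and the uniform bound on $D_b$ completes
the proof.
\end{proof}

\subsection{A variance inequality}

Put $\kappa:=b/(b+M)$. The next lemma says that, up to the factor $\kappa$,
every functional has at least the variance of the linear statistic that
responds in the same way to the addition of a point.

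\begin{lem}\label{lem:var}
Let $F$ be a bounded function of the configuration in $W$, and let
$\varphi(y):=\E F(\eta+\delta_y)-\E F(\eta)$, which vanishes off $W$. Then
\begin{equation}\label{eq:var}
\Var F(\eta)\ \ge\ b\|\varphi\|^2+\kappa\sum_u\Var\varphi(X_u).
\end{equation}
\end{lem}
\begin{proof}
Write $X=(X_u)$ and $\Phi(y):=\E[F(\eta+\delta_y)-F(\eta)\,|\,X]$. The Mecke
formula gives $\operatorname{Cov}(F,\Pi(g)\,|\,X)=b\ip g\Phi$, while
$\Var\Pi(g)=b\|g\|^2$. Hence $\Var(F|X)\ge b\|\Phi\|^2$, and
\[
\Var F\ge\Var\E[F|X]+b\int\E\,\Phi(y)^2\,\ud y .
\]
Every square integrable function $Z$ of $X$ satisfies
$\Var Z\ge\sum_u\Var\E[Z|X_u]$, by independence. We apply this to $\E[F|X]$
and to each $\Phi(y)$, whose mean is $\varphi(y)$. Let $\eta^u$ be $\eta$
without particle $u$, and put
\[
F_u(x):=\E F(\eta^u+\delta_x),\qquad F_u(x,y):=\E F(\eta^u+\delta_x+\delta_y).
\]
Let $A_u$ and $A_u'(y)$ be the standard deviations of $F_u(X_u)$ and of
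$F_u(X_u,y)-F_u(X_u)$. We obtain
\begin{equation}\label{eq:proj}
\Var F\ge b\|\varphi\|^2+\sum_u\big(A_u^2+b\|A_u'\|^2\big).
\end{equation}

Because the points carry no labels, $F_u(x,y)$ is symmetric. We may
therefore let the added point and particle $u$ exchange roles:
\[
\varphi(x)+\E F=\int F_u(y,x)\,p_u(y)\,\ud y
=F_u(x)+\int\big(F_u(x,y)-F_u(x)\big)p_u(y)\,\ud y .
\]
Put $x=X_u$. By the Minkowski and Cauchy--Schwarz inequalities, and since
$\|p\|^2\le M$,
\[
\Var\varphi(X_u)\le\big(A_u+\sqrt M\,\|A_u'\|\big)^2\le(1+M/b)\big(A_u^2+b\|A_u'\|^2\big).
\]
Inserting this into \eqref{eq:proj} proves the lemma.
\end{proof}

Let $V$ be either $W$ or $\R^d$. For $g\in L^2$ define
\[
R_V(g):=\sup\big\{\ip g\varphi^2:\ \theta\|\varphi\|^2+\ip\varphi{S_n\varphi}\le1\big\},
\]
the supremum being over bounded $\varphi$ of bounded support that vanish
off $V$. Then $R_V^{1/2}$ is a seminorm, and
\begin{equation}\label{eq:Rtriv}
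R_W(g)\le R_{\R^d}(g)\le\|g\|^2/\theta .
\end{equation}

\begin{lem}\label{lem:info}
Let $g_x:=\sum_uw_up_u$. For all $b>0$,
\begin{align}
H(P|Q_x)&\le\min\Big\{\log\Big(1+\frac{\rho(x)}b\Big),\ \sum_uw_uH(P|P^u)\Big\},\label{eq:i}\\
H(P|P^u)&\le\min\Big\{\log\Big(1+\frac Mb\Big),\ \frac{R_V(p_u)}{n\kappa}\Big\}.\label{eq:ii}
\end{align}
If $b\ge M$, then also
\begin{equation}\label{eq:iii}
H(P|Q_x)\le\frac{R_V(g_x)}{2n\kappa}+C\Big(1+\frac{\rho(x)}b\Big)\,b^{-3/2}.
\end{equation}
\end{lem}
\begin{proof}
The bounds \eqref{eq:i} follow from \eqref{eq:palm}, by discarding the sum
and by convexity respectively.

For \eqref{eq:ii}, apply Lemma \ref{lem:var} to the system without particle
$u$. The corresponding $\varphi$ satisfies
$\E_PF-\E_{P^u}F=\ip{p_u}\varphi$. The term missing from the sum in
\eqref{eq:var} is at most $M\|\varphi\|^2$, and $b-\kappa M=\kappa b$. So
\[
\Var_{P^u}F\ge\max\big\{b\|\varphi\|^2,\ n\kappa\big(\theta\|\varphi\|^2+\ip\varphi{S_n\varphi}\big)\big\}.
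\]
It follows that
\[
\chi^2(P|P^u)=\sup_F\frac{(\E_PF-\E_{P^u}F)^2}{\Var_{P^u}F}
\le\min\Big\{\frac Mb,\ \frac{R_V(p_u)}{n\kappa}\Big\},
\]
and we conclude with $H\le\log(1+\chi^2)$.

For \eqref{eq:iii}, put $m:=b/M\ge1$ and fix $u$. Since $mp_u\le b$, we can
realize $\Pi$ as a Poisson process of intensity $b-mp_u$ together with $N$
independent samples from $p_u$, where $N$ is Poisson with mean $m$.
Counting particle $u$, there are then $N+1$ such samples. Define
\[
\Lambda_u^-:=\E\Big[\frac m{N+1}\,\Big|\,\eta\Big],\qquad
\Lambda_u^+:=\E\Big[\frac Nm\,\Big|\,\eta\Big].
\]
Weighting by $m/(N+1)$ turns the law of $N+1$ into the law of $N$
restricted to $\{N\ge1\}$. Weighting by $N/m$ turns it into the law of
$N+2$. Hence, with $F$ and $\varphi$ as in Lemma \ref{lem:var},
\begin{equation}\label{eq:pm}
P^u\ge\Lambda_u^-P,\qquad\E\Lambda_u^-=1-e^{-m},\qquad
\E[F\,(\Lambda_u^+-1)]=\ip{p_u}\varphi .
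\end{equation}
In every $L^r$ with $r<\infty$, the variable $N+1-m$ has norm $O(m^{1/2})$
and $1/(N+1)$ has norm $O(1/m)$. Since
\[
\frac m{N+1}+\frac Nm-2=\frac{(N+1-m)^2}{m(N+1)}-\frac1m,
\]
H\"older's inequality gives
\begin{equation}\label{eq:moments}
\|\Lambda_u^\pm-1\|_{L^3(P)}\le Cm^{-1/2},\qquad
\|\Lambda_u^-+\Lambda_u^+-2\|_{L^2(P)}\le Cm^{-1}.
\end{equation}

Set $\Lambda^\pm:=1+\sum_uw_u(\Lambda_u^\pm-1)$. As $\sum_uw_u<1$, these
also satisfy \eqref{eq:moments}. By \eqref{eq:pm} and Lemma \ref{lem:var},
\[
\E[F\,(\Lambda^+-1)]^2=\ip{g_x}\varphi^2\le\frac{R_V(g_x)}{n\kappa}\Var F
\]
for all bounded $F$. Thus $\E(\Lambda^+-1)^2\le R_V(g_x)/(n\kappa)$, and so
\[
\E(\Lambda^--1)^2\le\frac{R_V(g_x)}{n\kappa}+Cm^{-3/2}.
\]
Finally, $Q_x\ge\Lambda^-P$ and $\Lambda^-\ge b/(b+\rho(x))$. Expanding the
logarithm gives
\[
H(P|Q_x)\le-\E\log\Lambda^-
\le\E(1-\Lambda^-)+\tfrac12\E(1-\Lambda^-)^2+\Big(1+\frac{\rho(x)}b\Big)\E|1-\Lambda^-|^3 .
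\]
The first term is at most $e^{-m}$, and \eqref{eq:iii} follows.
\end{proof}

\subsection{Averaging over the initial configuration}

From now on $\E$ includes the average over $\omega_n$. Lemma
\ref{lem:debruijn} reads
\begin{equation}\label{eq:J}
\bar H_n(W)=\int_0^\infty\!\!\int_WJ_n(\theta,x)\,\ud x\,\ud\theta,\qquad
J_n(\theta,x):=n\,\E H(P|Q_x).
\end{equation}
All estimates on $J_n$ below are uniform in $W$ and $x\in W$. To begin
with, \eqref{eq:i} and \eqref{eq:ii} give
\begin{equation}\label{eq:large}
J_n(\theta,x)\le n\,\frac{\E\rho(x)}b\,\frac Mb=\frac M{\theta^2}.
\end{equation}

We need to compare $R_V$ with a deterministic resolvent. Fix a
deterministic $g\in L^2$ and $\tau\ge\theta$. Let
$\psi:=(\tau+S_V)^{-1}(1_Vg)$, extended by zero, and let
$\Delta:=\|(S_n-S)\psi\|$. For $\varphi$ vanishing off $V$,
\[
\ip g\varphi=\ip{\tau\psi+(S-S_n)\psi}\varphi+\ip{S_n\psi}\varphi .
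\]
The form associated with $S_n$ is nonnegative, and
$\ip\psi{S_n\psi}\le\ip\psi{S\psi}+\|\psi\|\Delta$. So Cauchy--Schwarz gives
\begin{equation}\label{eq:res}
R_V(g)\le\theta^{-1}\big(\tau\|\psi\|+\Delta\big)^2+\ip\psi{S\psi}+\|\psi\|\Delta .
\end{equation}
Here, by the definition of $\psi$ and Lemma \ref{lem:lln},
\begin{equation}\label{eq:res2}
\tau\|\psi\|^2+\ip\psi{S\psi}=\ip g\psi,\qquad
\|\psi\|\le\frac{\|g\|}\tau,\qquad\E\Delta^2\le\frac{C\|g\|^2}{n\tau^2}.
\end{equation}

\begin{lem}\label{lem:bulk}
For each $\theta_0>0$, uniformly in $\theta\ge\theta_0$,
\[
J_n(\theta,x)\le\frac{\ip{q_x}{(\theta+S_V)^{-1}(1_Vq_x)}}{2(1+\theta)^2}+O(n^{-1/2}).
\]
\end{lem}
\begin{proof}
We have $g_x=(\theta+\rho(x)/n)^{-1}\,n^{-1}\sum_up_u(x)p_u$, so Lemma
\ref{lem:lln} gives $\E\|g_x-q_x/(1+\theta)\|^2=O(1/n)$. By the seminorm
property and \eqref{eq:Rtriv},
\[
\E R_V(g_x)\le(1+\theta)^{-2}\,\E R_V(q_x)+O(n^{-1/2}).
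\]
With $g=q_x$ and $\tau=\theta$, the right side of \eqref{eq:res} equals
$\ip{q_x}\psi+3\|\psi\|\Delta+\Delta^2/\theta$. By \eqref{eq:res2} its mean
is $\ip{q_x}\psi+O(n^{-1/2})$. Now use \eqref{eq:iii} and
$\kappa^{-1}=1+O(1/n)$.
\end{proof}

It remains to show that little entropy is lost while the first few Poisson
points are added. The bound \eqref{eq:large} is not integrable at zero, so
a separate argument is needed.

\begin{lem}\label{lem:small}
For $\theta_0\in(0,1]$,
\[
\limsup_{n\to\infty}\ \sup_{W,x}\int_0^{\theta_0}J_n(\theta,x)\,\ud\theta\le C\theta_0^{1/2}.
\]
\end{lem}
\begin{proof}
Let $n\ge\max(M,1)$ and $\theta\le1$. Write $R=R_{\R^d}$ and
$\beta:=\delta/(8d)\le1/8$. We first show that
\begin{equation}\label{eq:supR}
\E\sup_{v\in B_1}R(p_v)\le C\big(\theta^{-1/2}+n^{-\beta}\theta^{-1}\big).
\end{equation}
Take $g=p_v$ and $\tau=\max(\theta,n^{-1/4})$ in \eqref{eq:res}, and call
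the corresponding quantities $\psi_v$ and $\Delta_v$. By \eqref{eq:gap},
\[
\ip{p_v}{\psi_v}=\frac1{(2\pi)^d}\int\frac{|\hat p(k)|^2}{\tau+1-|\hat p(k)|^2}\,\ud k\le C\tau^{-1/2}.
\]
Using $\|\psi_v\|\Delta_v\le\theta\|\psi_v\|^2+\Delta_v^2/\theta$ and
\eqref{eq:res2}, we get
\[
R(p_v)\le\frac3\theta\big(\tau\ip{p_v}{\psi_v}+\Delta_v^2\big)
\le\frac C\theta\big(\tau^{1/2}+\Delta_v^2\big),\qquad\E\Delta_v^2\le Cn^{-1/2}.
\]
Choose a net in $B_1$ of mesh $n^{-1/(4d)}$ with $O(n^{1/4})$ points. The
expected maximum of $R(p_v)$ over the net is at most
$C\theta^{-1}(\tau^{1/2}+n^{-1/4})$. By \eqref{eq:A2},
\[
\|p_v-p_{v'}\|^2\le C\int\big(|k||v-v'|\big)^{\delta/2}|\hat p(k)|^2\,\ud k\le C|v-v'|^{\delta/2}.
\]
By \eqref{eq:Rtriv}, passing from the net to all of $B_1$ therefore costs a
factor $2$ and an additive term $Cn^{-\beta}/\theta$. This proves
\eqref{eq:supR}.

The event $\rho(x)<n/2$ has probability at most $C/n$ by Lemma
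\ref{lem:lln}. By \eqref{eq:i} it contributes at most $C\log(1+1/\theta)$
to $J_n$. Off this event $nw_u\le2p_u(x)$. Moreover \eqref{eq:ii} gives
\[
H(P|P^u)\le h_u:=\min\Big\{\log(1+1/\theta),\ \frac{R(p_u)}{n\kappa}\Big\}.
\]
The marks $h_u$ do not depend on $W$, and they are carried along when
$\omega_n$ is translated. So the mean measure of $\sum_uh_u\delta_u$ is a
multiple of Lebesgue measure, and
\[
\E\sum_up_u(x)h_u=|B_1|^{-1}\,\E\sum_{u\in B_1}h_u .
\]
Let $N_1:=\omega_n(B_1)$. By \eqref{eq:A1},
$\E[N_1;N_1>2\E N_1]\le2\Var N_1/\E N_1\le C$. We use the first bound on
$h_u$ when $N_1>2\E N_1$, and the second otherwise. With \eqref{eq:supR}
this yields
\[
J_n(\theta,x)\le C\log\Big(1+\frac1\theta\Big)
+C\Big(1+\frac M{\theta n}\Big)\big(\theta^{-1/2}+n^{-\beta}\theta^{-1}\big).
\]
Let $\theta_n:=n^{-1-\beta/2}$. The integral of this bound over
$[\theta_n,\theta_0]$ is at most
\[
C\big(\theta_0^{1/2}+n^{-\beta}\log n+n^{-1/2+\beta/4}+n^{-\beta/2}\big).
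\]
On $(0,\theta_n)$, \eqref{eq:i} and Jensen's inequality give
$J_n\le n\log(1+1/\theta)$, whose integral is $O(n^{-\beta/2}\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Split the integral \eqref{eq:J} at $\theta_0$ and $1/\theta_0$. On the three
ranges use Lemma \ref{lem:small}, Lemma \ref{lem:bulk} and
\eqref{eq:large}. Let $n\to\infty$ and then $\theta_0\to0$. Only the main
term of Lemma \ref{lem:bulk} survives.

For the first assertion take $V=\R^d$, so that
\[
\ip{q_x}{(\theta+S)^{-1}q_x}=\frac1{(2\pi)^d}\int\frac{|\hat p(k)|^4}{1+\theta-|\hat p(k)|^2}\,\ud k .
\]
For the second take $V=W$, so that
\[
\int_W\ip{q_x}{(\theta+S_W)^{-1}(1_Wq_x)}\,\ud x=\sum_i\frac{\mu_i^2}{1+\theta-\mu_i}.
\]
Both assertions now follow from the identity, valid for $0\le\mu<1$,
\[
\int_0^\infty\frac{\mu^2\,\ud\theta}{2(1+\theta)^2(1+\theta-\mu)}=\sum_{j\ge2}\frac{\mu^j}{2j}=\Psi(\mu).\qedhere
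\]
\end{proof}

\section{Initial configurations with linear number variance}

Hyperuniformity cannot simply be dropped from the limit in Theorem
\ref{thm:main}, since a Poisson start gives $h(\xi_\ell)=0$. We finish with
a formula that covers both extremes. Say that $\omega$ has \textit{finite
range} if there is an $r_0$ such that its restrictions to any two sets more
than $r_0$ apart are independent. If also $\E\,\omega(B_1)^2<\infty$, then
the reduced covariance measure is finite and compactly supported. The
spectral measure therefore has a bounded continuous density, \eqref{eq:A1}
holds, and the limit
\[
\sigma^2:=\lim_{R\to\infty}\frac{\Var\omega(B_R)}{\E\,\omega(B_R)}
\]
exists.

\begin{thm}\label{thm:finite}
Let $\omega$ have finite range, with $\E\,\omega(B_1)^2<\infty$, and let
$p$ satisfy \eqref{eq:A2}. With $z:=1-\sigma^2$,
\[
\lim_{\ell\to\infty}\ell^d\,h(\xi_\ell)=\frac1{(2\pi)^d}\int\Psi\big(z|\hat p(k)|^2\big)\,\ud k .
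\]
\end{thm}
\begin{proof}
By Theorem \ref{thm:main} we may assume $\sigma>0$. For
$g\in L^1\cap L^2$ let $U_n(g):=n^{-1/2}(\omega_n(g)-n\int g)$. The spectral
representation gives $\E U_n(g)^2\le C\|g\|^2$ and
$\E U_n(g)^2\to\sigma^2\|g\|^2$. For step functions, the central limit
theorem for finitely dependent stationary fields applies. By density, $U_n$
converges in finite dimensional distributions to $\sigma U$, where $U$ is
white noise.

The last term in \eqref{eq:split} is $U_n(Tf)$, and the conditional limit
theorem for $Z_n$ did not use hyperuniformity. Hence $(U_n,Y_n)$ converges
to $(\sigma U,Y)$, where
\[
Y(f)=Z(f)+\sigma U(Tf)
\]
and $Z$ is Gaussian with covariance $S$, independent of $U$. The covariance
of $Y$ is $1-zK$. As in Proposition \ref{prop:lower},
$\liminf_nH_n(W)\ge\sum_i\Psi(z\mu_i)$. The lower bound follows from
\eqref{eq:sup} and \eqref{eq:szego}.

For the upper bound we estimate the last two terms in \eqref{eq:chain}.
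Write $\rho(0)=n+\sqrt n\,\Xi_n$, where $\Xi_n=U_n(p(-\,\cdot))$. The
quantity $\rho(0)\log(\rho(0)/n)-\rho(0)+n$ lies between $0$ and $\Xi_n^2$,
and its difference from $\Xi_n^2/2$ tends to zero in probability. The
variables $\Xi_n^2$ are uniformly integrable, as their means converge to
the mean of their limit law. Thus
\begin{equation}\label{eq:middle}
\E\Big[\rho(0)\log\frac{\rho(0)}n\Big]\to\frac{\sigma^2}2\|p\|^2 .
\end{equation}

Next fix a cube $W_0$ of side $s$. A large cube $W$ contains
$(1+o(1))|W|/(s+1)^d$ translates of $W_0$ at mutual distance at least $1$.
For $\ell>r_0$, the restrictions of $\omega_n$ to these translates are
independent. Mutual information is superadditive over independent inputs, so
\begin{equation}\label{eq:super}
\liminf_{W\uparrow\R^d}\frac{I(\omega_n;\xi|_W)}{|W|}\ge\frac{I(\omega_n|_{W_0};\xi|_{W_0})}{(s+1)^d}.
\end{equation}
Let $e_i,\mu_i$ belong to $W_0$. The vector $(Y(e_i))_{i\le j}$ is the sum
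of $(\sigma U(1_{W_0}Te_i))_{i\le j}$ and an independent Gaussian vector
with covariance $\operatorname{diag}(1-\mu_i)+\sigma^2\Gamma$, where
$\Gamma$ is the Gram matrix of the functions $1_{W_0^c}Te_i$. By lower
semicontinuity,
\[
\liminf_nI(\omega_n|_{W_0};\xi|_{W_0})
\ge\frac12\sum_{i\le j}\log(1-z\mu_i)-\frac12\log\det\big(\operatorname{diag}(1-\mu_i)+\sigma^2\Gamma\big).
\]
For $r\in(0,1)$, monotonicity and concavity of $\log\det$ give
\[
\log\det\big(\operatorname{diag}(1-\mu_i)+\sigma^2\Gamma\big)
\le\sum_{i\le j}\log(1-r\mu_i)+\frac{\sigma^2\Tr\Gamma}{1-r}.
\]
Also $\Tr\Gamma\le\int_{W_0^c}\int_{W_0}p(y-v)^2\,\ud y\,\ud v=o(s^d)$,
uniformly in $j$. Let $j\to\infty$, then $s\to\infty$ using
\eqref{eq:szego}, and then $r\uparrow1$. The lower limit in $n$ of the left
side of \eqref{eq:super} is thus at least
\[
\frac1{2(2\pi)^d}\int\log\frac{1-z|\hat p(k)|^2}{1-|\hat p(k)|^2}\,\ud k .
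\]
Insert this, \eqref{eq:middle} and Proposition \ref{prop:upper} into
\eqref{eq:chain}. The upper bound follows because
\[
\Psi(x)+\frac{\sigma^2x}2-\frac12\log\frac{1-zx}{1-x}=\Psi(zx).\qedhere
\]
\end{proof}

\begin{rem}
For stable particles, with $\omega$ as in Theorem \ref{thm:finite} and
$\sigma^2\le2$, the expansion used for Corollary \ref{cor:zeta} gives
\[
\frac{h(\xi(t))}{p_{2t}(0)}\to\frac12\big(\mathrm{Li}_{1+d/\alpha}(z)-z\big),
\qquad\mathrm{Li}_s(z)=\sum_{j\ge1}\frac{z^j}{j^s}.
\]
The values $\sigma^2=0$ and $\sigma^2=1$ recover the zeta constant and the
Poisson case. In both classes of initial conditions treated here, the
leading term of the entropy depends on $\omega$ only through its asymptotic
number variance per particle.
\end{rem}

\end{document}
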